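\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}

\title{On necessary and sufficient conditions for uniform annular short-time stability of generalized Persidskii systems}
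\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the generalized Persidskii systems that are uniformly annular short-time stable for every time-invariant nonlinearity in a bounded sector. Uniformly means that the upper and lower bounds on the state are proportional to the initial radii and independent of the horizon $T$, for inputs of order $1/T$. This property holds if and only if a small system of linear matrix inequalities is feasible, and if and only if the system is Hamiltonian with a positive definite energy of Lur'e--Postnikov form. The matrices and the number of nonlinearities are arbitrary. The same test, with the linear part removed, decides whether such bounds hold on a fixed interval independently of the gain of the nonlinearities. Under a coupling and nonresonance assumption, the test remains necessary without inputs and for analytic slope-restricted nonlinearities. Among recurrent neural networks with square invertible weights and a positive sector, only those that are antisymmetric up to diagonal scaling have gain-independent bounds.
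\end{abstract}

\section{Introduction}

Short-time stability \cite{Dorato} requires trajectories to respect a given bound on a finite interval. Annular short-time stability (ASTS) \cite{Amato} adds a lower bound, so that the state may neither explode nor vanish. Mei, Efimov and Ushirobira \cite{MEU} obtained linear matrix inequalities (LMIs) for ASTS of generalized Persidskii systems, a class that contains continuous-time recurrent neural networks. Their Lyapunov functions have the Lur'e--Postnikov form, a quadratic form plus integrals of the nonlinearities, as in \cite{Persidskii,EA}. Their conditions are sufficient, and the resulting bounds contain factors $e^{\beta T}$. This raises two questions. For which systems does the annulus survive an increase of the horizon, or of the gain? And does a function of this special form always detect it?

For ordinary absolute stability, the answer to the second question is negative. Stability of all linear loops in the sector is not sufficient \cite{Fitts}, and the Popov criterion is not necessary \cite{Pyat}. The classical converse theorems enlarge the uncertainty to time-varying gains \cite{MP} or to dynamic operators \cite{Shamma,KvdS}, and the survey \cite{Kellett} records the lack of a constructive converse for absolute stability. A time-invariant nonlinearity is a weak adversary, since it must return the same value whenever its argument revisits a level.

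We show that the uniform annular problem has a complete solution. Theorem~\ref{thm:main} states that a system is uniformly ASTS (Definition~\ref{def:unif}) for every nonlinearity in a bounded sector if and only if it conserves a positive definite Lur'e--Postnikov function. This is an LMI condition, and it forces a Hamiltonian structure. No controllability, observability or genericity is assumed, and the sector may be arbitrarily narrow. Theorem~\ref{thm:gain} solves the corresponding problem on a fixed interval with unbounded gain, for an arbitrary linear part. Theorem~\ref{thm:free} removes the input under a coupling and nonresonance assumption. We know of no earlier converse of this kind for time-invariant nonlinearities. These results concern uniform bounds over a sector. They do not decide ASTS for one prescribed nonlinearity and one prescribed annulus.

The linear prototype is the theorem of Sz.-Nagy \cite{Nagy}, by which two-sided boundedness yields a conserved quadratic form. Littlewood \cite{Littlewood} used small modifications of a restoring force to produce unbounded motions of a forced oscillator. Instability through resonance goes back to Cherry \cite{Cherry}, and asymptotic solutions along rays of a truncated system are treated in \cite{KF}. To these ideas we add a new mechanism: a small input makes the fixed nonlinearity $\nu\sin\nu$ act as a strong control at the turning points of its argument. Bertini's theorem then shows that there are enough turning points to determine the energy.

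Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:problem} introduces the system. The conditions are stated in Section~\ref{sec:cond} and applied to recurrent neural networks in Section~\ref{sec:rnn}. The main necessity proofs are in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|u\|_T$ is the essential supremum of $\|u(t)\|$ on $[0,T]$.
\item $\D^N$ is the set of real diagonal $N\times N$ matrices, and $E_j\in\D^N$ has a single nonzero entry, equal to $1$, in position $(j,j)$.
\item $\He(X)=X+X^\top$. Inequalities between symmetric matrices refer to quadratic forms.
\item $i$ is the imaginary unit, and $\Cc^*=\Cc\setminus\{0\}$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Consider $\dot x=F(x)+u$ in $\R^n$, where $F$ is continuous with at most linear growth and $u$ is essentially bounded. If solutions are not unique, the properties below are required of all of them.

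\begin{defn}[\cite{Amato,MEU}]
The system is ASTS with respect to $([0,T],\epsilon_1,\epsilon_2,\gamma,\delta_1,\delta_2)$ if
\[
\epsilon_1\le\|x(0)\|\le\epsilon_2,\ \ \|u\|_T\le\gamma\quad\Rightarrow\quad\delta_1\le\|x(t)\|\le\delta_2,\quad\forall t\in[0,T].
\]
\end{defn}

\begin{defn}\label{def:unif}
Let $\mu\ge1$ and $\bar T\in(0,\infty]$. The system is \emph{$\mu$-uniformly ASTS up to $\bar T$} if it is ASTS with respect to
\[
\Big([0,T],\ \epsilon_1,\ \epsilon_2,\ \frac{\epsilon_1}{\mu T},\ \frac{\epsilon_1}{\mu},\ \mu\epsilon_2\Big)
\]
for all finite $T\in(0,\bar T]$ and all $0<\epsilon_1<\epsilon_2$. It is \emph{uniformly ASTS} if this holds for $\bar T=\infty$ and some $\mu$.
\end{defn}

The order $1/T$ is the largest that a harmonic oscillator tolerates. Definition~\ref{def:unif} implies, with $C=\mu^2$,
\begin{equation}\label{eq:upper}
\|x(t)\|\le C\big(\|x(0)\|+T\|u\|_T\big),\qquad 0\le t\le T\le\bar T.
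\end{equation}
Indeed, for any $R>\max\{\|x(0)\|,\mu T\|u\|_T\}$, a solution that reaches the sphere of radius $R$ stays afterwards in the ball of radius $\mu R$. We call the system \emph{uniformly short-time bounded} if \eqref{eq:upper} holds for $\bar T=\infty$ and some $C$.

\section{Problem Statement}\label{sec:problem}

The generalized Persidskii system of \cite{MEU} is $\dot x=A_0x+\sum_{s=1}^MA_sF_s(H_sx)+u$, where each $F_s$ acts componentwise. Stacking the blocks gives
\begin{equation}\label{eq:sys}
\dot x=A_0x+Bf(Hx)+u=A_0x+\sum_{j=1}^Nb_jf_j(h_j^\top x)+u,
\end{equation}
where $b_j$ are the columns of $B\in\R^{n\times N}$ and $h_j^\top$ are the rows of $H\in\R^{N\times n}$.

Fix real numbers $\underline k_j<\overline k_j$. Let $\F$ be the set of all continuous $f=(f_1,\dots,f_N)$ with
\[
\underline k_j\nu^2\le\nu f_j(\nu)\le\overline k_j\nu^2,\qquad\forall\nu\in\R,\quad j=1,\dots,N.
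\]
The components of $f$ may differ from one another. Terms with $b_j=0$ or $h_j=0$ vanish identically, and we assume that they have been deleted. Put $\underline K=\diag(\underline k_j)$, $\overline K=\diag(\overline k_j)$ and
\[
\K=\{K\in\D^N:\underline K\le K\le\overline K\},\qquad A_K=A_0+BKH.
\]
The problem is to find all $(A_0,B,H)$ for which \eqref{eq:sys} is uniformly ASTS for every $f\in\F$.

\section{Stability conditions}\label{sec:cond}

For $P=P^\top\in\R^{n\times n}$ and $\Lambda=\diag(\lambda_j)\in\D^N$, consider
\begin{equation}\label{eq:V}
V(x)=x^\top Px+2\sum_{j=1}^N\lambda_j\int_0^{h_j^\top x}f_j(\nu)\,d\nu.
\end{equation}
This is the function used in \cite{MEU}, except that we impose no signs on $P$ and $\Lambda$ separately. The following theorem is the main result.

\begin{thm}\label{thm:main}
For system \eqref{eq:sys}, the following statements are equivalent.
\begin{itemize}
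\item[(a)] The system is uniformly ASTS for every real-analytic $f\in\F$, with $\mu$ possibly depending on $f$.
\item[(b)] The system is uniformly ASTS with the same $\mu$ for all $f\in\F$.
\item[(c)] The system is uniformly short-time bounded for every real-analytic $f\in\F$, with $C$ possibly depending on $f$, and $\tr A_K\ge0$ for some interior point $K$ of $\K$.
\item[(d)] There exist $P=P^\top$ and $\Lambda,\Theta\in\D^N$ such that
\begin{equation}\label{eq:LMI}
\He\left(\begin{bmatrix}P\\ \Lambda H\end{bmatrix}\begin{bmatrix}A_0&B\end{bmatrix}\right)=0,\qquad
\Theta\le\Lambda\underline K,\quad\Theta\le\Lambda\overline K,\qquad P+H^\top\Theta H>0.
\end{equation}
\item[(e)] There exist $J=-J^\top$, $P=P^\top$ and $\Lambda\in\D^N$ such that
\[
A_0=JP,\qquad B=JH^\top\Lambda,\qquad P+H^\top\Lambda KH>0\quad\forall K\in\K.
\]
In this case \eqref{eq:sys} reads $\dot x=\frac12J\nabla V(x)+u$.
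\end{itemize}
\end{thm}

\begin{proof}
Clearly (b) implies (a). Under (a) we have \eqref{eq:upper}, and the lower bound for linear $f$ excludes eigenvalues of $A_K$ with negative real part. This gives (c). The implication (c)$\Rightarrow$(e) is proved in the Appendix.

Under (e), the matrix inside $\He$ equals $[P\ \ H^\top\Lambda]^\top J\,[P\ \ H^\top\Lambda]$, which is skew-symmetric. The entrywise minimum $\Theta$ of $\Lambda\underline K$ and $\Lambda\overline K$ equals $\Lambda K$ for a vertex $K$ of $\K$. This gives (d).

Under (d), $V(x)\ge x^\top(P+H^\top\Theta H)x$. Hence there are $c_1,c_2,c_3>0$, independent of $f\in\F$, with
\begin{equation}\label{eq:c123}
c_1\|x\|\le\sqrt{V(x)}\le c_2\|x\|,\qquad\|\nabla V(x)\|\le2c_3\sqrt{V(x)}.
\end{equation}
The equality in \eqref{eq:LMI} gives $\dot V=\nabla V^\top u$. Thus $\sqrt V$ changes by at most $c_3T\|u\|_T$ on $[0,T]$, and (b) holds with $\mu=(c_2+c_3)/c_1$.
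\end{proof}

The proof of (c)$\Rightarrow$(e) has two parts. The first treats one nonlinearity at a time. It shows that the nonlinearity drives exactly the oscillatory modes that it observes, and shifts all their frequencies in the same direction. This provides a conserved energy for each nonlinearity separately. The second part shows that these energies must agree, since otherwise a resonance pumps two modes at once.

The next result concerns a fixed interval. Here the linear part is arbitrary, and may be dissipative or unstable.

\begin{thm}\label{thm:gain}
Let $0<\bar T<\infty$. There exists $\mu$ such that
\begin{equation}\label{eq:gain}
\dot x=A_0x+\kappa Bf(Hx)+u
\end{equation}
is $\mu$-uniformly ASTS up to $\bar T$ for all $\kappa\ge1$ and all $f\in\F$ if and only if \eqref{eq:LMI} is feasible with $A_0$ replaced by $0$.
\end{thm}

\begin{proof}
If these LMIs are feasible, then $\dot V=\nabla V^\top(A_0x+u)$ for every $\kappa$. By \eqref{eq:c123},
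\[
\Big|\frac{d}{dt}\sqrt V\Big|\le\frac{c_3\|A_0\|}{c_1}\sqrt V+c_3\|u\|,
\]
and Gronwall's inequality gives both bounds.

Conversely, suppose that $\mu$ exists, so that \eqref{eq:upper} holds. A solution of $\dot x=\kappa Bf(Hx)+v$ solves \eqref{eq:gain} with $u=v-A_0x$. For $T\le\bar T$ with $2CT\|A_0\|\le1$, we obtain $\|x\|_T\le2C(\|x(0)\|+T\|v\|_T)$. Rescaling time by $\kappa$ preserves $T\|v\|_T$. Therefore $\dot x=Bf(Hx)+v$ is uniformly short-time bounded. For $K\in\K$, the determinant of $e^{\bar T(A_0+\kappa BKH)}$ lies in $[\mu^{-n},\mu^n]$ for all $\kappa\ge1$, so $\tr BKH=0$. Thus (c) of Theorem~\ref{thm:main} holds for $(0,B,H)$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses small inputs and nonlinearities of unbounded slope. Both can be avoided under the following assumption.

\begin{assum}\label{as:nd}
There is an interior point $K$ of $\K$ such that every nonzero eigenvalue of $A_K$ is simple and is a pole of $h_j^\top(sI-A_K)^{-1}b_j$ for every $j$, and the eigenvalues with positive imaginary part are rationally independent.
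\end{assum}

\begin{thm}\label{thm:free}
Let Assumption~\ref{as:nd} hold and let $u=0$. Then \eqref{eq:LMI} is infeasible if and only if there is a real-analytic $f$, with $f(0)=0$ and $\underline k_j\le f_j'\le\overline k_j$ for all $j$, such that \eqref{eq:sys} has a nonzero solution that is unbounded on $[0,\infty)$ or tends to the origin as $t\to+\infty$.
\end{thm}

The proof is at the end of the Appendix.

\begin{rem}
Assumption~\ref{as:nd} cannot simply be dropped. Consider $\ddot x_1=-x_1$, $\ddot x_2=-2x_2+f(x_1)$. The forcing $f(x_1)$ is $2\pi$-periodic, hence nonresonant, and $\|x(t)\|/\|x(0)\|$ is bounded above and away from zero uniformly in $f\in\F$. Yet the transfer function around $f$ is zero, which Lemma~\ref{lem:one} below excludes whenever \eqref{eq:LMI} is feasible.
\end{rem}

Statement (c) also gives a dichotomy for systems that are only known to be bounded from above.

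\begin{cor}
Let \eqref{eq:sys} be uniformly short-time bounded for every real-analytic $f\in\F$. Suppose that $\det(sI-A_K)=s^{n_0}q(s,K)$, where $q$ is irreducible in $\R[s,k_1,\dots,k_N]$. Then either $A_K$ has no nonzero imaginary eigenvalue for almost every $K\in\K$, or the system has the Hamiltonian form (e).
\end{cor}

\begin{proof}
If the first alternative fails, the resultant in $s$ of $q(s,K)$ and $q(-s,K)$ vanishes on a set of positive measure, hence identically. Irreducibility gives $q(-s,K)=\pm q(s,K)$. Thus $\tr A_K=0$, and (c) holds.
\end{proof}

\section{Application to Recurrent Neural Networks}\label{sec:rnn}

Consider the network studied in \cite{MEU}, with its gain made explicit:
\begin{equation}\label{eq:rnn}
\dot\chi=A\chi+\kappa W_0\,g(W_1\chi)+u,\qquad g\in\F,\quad\underline K>0,
\end{equation}
where $W_0$ has no zero column and $W_1$ has no zero row. Antisymmetric and Hamiltonian architectures were proposed in \cite{HR,Chang,Galimberti} to keep signals or gradients from vanishing or exploding. For the state of the network, Theorem~\ref{thm:gain} shows that such a structure is forced.

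\begin{cor}
Let $0<\bar T<\infty$. Network \eqref{eq:rnn} is $\mu$-uniformly ASTS up to $\bar T$, with one $\mu$ for all $\kappa\ge1$ and $g\in\F$, if and only if
\[
W_0=JW_1^\top\Lambda
\]
for some $J=-J^\top$ and $\Lambda\in\D^N$ such that $W_1^\top\Lambda KW_1$ is positive definite on $\ran J$ for all $K\in\K$. If $W_0$ and $W_1$ are square and invertible, this holds if and only if $\Lambda W_1W_0$ is skew-symmetric for some diagonal $\Lambda>0$.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:gain} and statement (e) with $A_0=0$. The equation $JP=0$ means that $P$ vanishes on $\ran J$, which proves necessity. For sufficiency, take for $P$ a large multiple of the orthogonal projector onto $\ker J$. In the invertible case $J$ is invertible, so the definiteness condition becomes $\Lambda>0$. Moreover, $\Lambda W_1W_0=(\Lambda W_1)J(\Lambda W_1)^\top$ is skew-symmetric exactly when $J$ is.
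\end{proof}

\subsection{Example}

An imaginary spectrum for all positive gains does not suffice for uniform annular stability.

\begin{exmp}
Consider the network with $n=6$ states and $N=3$ neurons
\[
\ddot y=-Wf(y),\qquad W=\begin{bmatrix}1&1&1\\1&2&4\\1&3&9\end{bmatrix},
\]
in any sector with $0<\underline k_j<1<\overline k_j$. The Vandermonde matrix $W$ is totally positive, and so is $WK$ for every diagonal $K>0$. Its eigenvalues are therefore positive and distinct \cite{GK}, and every linear loop is uniformly ASTS.

However, (e) would make $\Lambda HA_0B=-\Lambda W$ symmetric, with $\Lambda$ invertible. This is impossible, because $W_{12}W_{23}W_{31}=4$ and $W_{21}W_{32}W_{13}=3$. Hence \eqref{eq:LMI} is infeasible.

Assumption~\ref{as:nd} also holds. The polynomial $\det(zI-W)=z^3-12z^2+15z-2$ is irreducible over $\mathbb Q$, so it shares no root with a diagonal cofactor of $zI-W$. This gives the pole condition near $K=I$. Its roots interlace with those of the first cofactor $z^2-11z+6$, so all three frequencies increase with $k_1$. By Lemma~\ref{lem:freq}(ii) below, they are rationally independent for all but countably many $k_1$ near $1$. By Theorem~\ref{thm:free}, there are analytic activations, with slopes arbitrarily close to $1$, for which an unforced nonzero trajectory leaves every annulus.
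\end{exmp}

\section{Conclusion}

Uniform annular short-time stability of a generalized Persidskii system over a bounded sector is equivalent to the LMIs \eqref{eq:LMI}, and to a Hamiltonian structure with definite energy. Lur'e--Postnikov functions therefore lose nothing in deciding whether bounds independent of the horizon, or of the gain, exist. We have not determined the optimal constant $\mu$, nor treated the smaller class in which all neurons share one activation.

\section*{Appendix. Proofs of Theorems \ref{thm:main} and \ref{thm:free}}

\subsection*{A. Linear gains}

Assume (c). Linear nonlinearities give bounded solutions, so $\tr A_K\le0$ on $\K$. This affine function is nonnegative at an interior point, so it vanishes identically. Consequently,
\begin{equation}\label{eq:neutral}
\text{every $A_K$, $K\in\K$, is semisimple with imaginary spectrum, and } h_j^\top b_j=0\ \ \forall j.
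\end{equation}
Lemmas~\ref{lem:freq}, \ref{lem:res} and \ref{lem:energy} use only \eqref{eq:neutral}, and not the rest of (c).

For an interior gain $K$, write $A=A_K$ and $G_{jl}(s)=h_j^\top(sI-A)^{-1}b_l$. Let $\Omega$ be the set of real $\omega$ such that $i\omega$ is an eigenvalue of $A$, and let $\Pi_\omega$ be the spectral projectors. Call $\omega$ \emph{regular} if $i\omega$ continues near $K$ as an analytic eigenvalue of constant multiplicity $n_\omega$. Simple eigenvalues are regular. With $\partial_j=\partial/\partial k_j$, first-order perturbation theory gives, for regular $\omega$,
\begin{equation}\label{eq:pert}
h_j^\top\Pi_\omega b_j=i\,n_\omega\,\partial_j\omega.
\end{equation}
On the \emph{$j$th line} $K+\varsigma E_j$, with $\varsigma$ small, the characteristic polynomial is
\begin{equation}\label{eq:line}
\det(sI-A)\,\big(1-\varsigma G_{jj}(s)\big).
\end{equation}
For a simple frequency $\omega>0$, choose an eigenvector $v_\omega$ and put
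\[
\Pi_\omega x=z_\omega(x)v_\omega,\qquad\alpha_{j\omega}=h_j^\top v_\omega,\qquad\beta_{j\omega}=z_\omega(b_j).
\]
If $\partial_j\omega\ne0$, then \eqref{eq:pert} yields
\begin{equation}\label{eq:rho}
\beta_{j\omega}=i\rho_{j\omega}\bar\alpha_{j\omega},\qquad\rho_{j\omega}:=\partial_j\omega/|\alpha_{j\omega}|^2\in\R\setminus\{0\}.
\end{equation}

\begin{lem}\label{lem:freq}
(i) If $\omega\ne\omega'$ are regular and positive, and $\partial_j\omega\neq0$, then $\omega'/\omega$ is not constant on the $j$th line.

(ii) Suppose that the poles of $G_{jj}$ are simple eigenvalues $\pm i\omega_a$, where $0<\omega_1<\dots<\omega_m$, and that all $\partial_j\omega_a$ have the same sign. Then $\omega_1,\dots,\omega_m$ are linearly independent functions on the $j$th line.
\end{lem}

\begin{proof}
(i) Suppose that $\omega'\equiv r\omega$. For small $\varsigma\ne0$, neither $i\omega(\varsigma)$ nor $ir\omega(\varsigma)$ is an eigenvalue of $A$. By \eqref{eq:line}, $G_{jj}$ equals $1/\varsigma$ at both points. Hence $G_{jj}(rs)\equiv G_{jj}(s)$. Since $0<r\ne1$ and $G_{jj}(\infty)=0$, we get $G_{jj}\equiv0$, contrary to \eqref{eq:pert}.

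(ii) By \eqref{eq:pert}, $G_{jj}(i\omega)=R(\omega^2)$, where $R(z)=\sum_a2\omega_a(\partial_j\omega_a)/(z-\omega_a^2)$. The residues have one sign. Hence a continuous branch $\Phi$ of $\arctan(1/R)$ is real-analytic on $\R$ with $\Phi'\neq0$. By \eqref{eq:line}, the frequencies on the line are
\[
\sqrt{\Phi^{-1}\big(\Phi(\omega_a^2)+\tau\big)},\qquad\tau=\arctan\varsigma.
\]
Suppose that they satisfy a nontrivial linear relation, and let $a_0$ be the least index occurring in it. The relation continues analytically as $\tau$ moves from $0$ towards $\Phi(0)-\Phi(\omega_{a_0}^2)$. At that point the derivative of the term $a_0$ becomes infinite, while the terms with $a>a_0$ remain analytic. This is a contradiction.
\end{proof}

\subsection*{B. A fixed nonlinearity as a control}

Fix an interior gain $K$ and an index $j$. Write $b=b_j$, $h=h_j$ and $y=h^\top x$. In Parts B and C we use linear coordinates in which $A=-A^\top$ and $\|h\|=1$. This only changes the constant in \eqref{eq:upper}.

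Apply (c) to $f_j(\nu)=(k_j+\varepsilon\sin\nu)\nu$, with a fixed small $\varepsilon>0$, and $f_l(\nu)=k_l\nu$ for $l\ne j$. Rescaling $x$ and $u$ shows that the systems
\begin{equation}\label{eq:ripple}
\dot x=Ax+\varepsilon y\sin(y/w)\,b+u,\qquad w>0,
\end{equation}
all satisfy \eqref{eq:upper} with the same $C$. Put
\[
m(\theta)=\frac1{2\pi}\int_0^{2\pi}\sin(s+\theta\cos s)\,ds=\frac\theta2+O(\theta^2).
\]

\begin{lem}\label{lem:emul}
Let $\theta$ be piecewise Lipschitz and $u$ piecewise continuous on $[0,T]$. Every solution of $\dot x=Ax+\varepsilon y\,m(\theta(t))\,b+u$ satisfies
\[
\|x(T)\|\le C\big(\|x(0)\|+T\|u\|_T+T\|\theta\dot y\|_T\big).
\]
\end{lem}

\begin{proof}
For all but countably many $\delta$, the piecewise $C^1$ function $Y(t)=y(t)+\delta t$ has $\dot Y\ne0$ almost everywhere. Take such a $\delta$. Let $\theta_w(t)=\theta(t)\min\{1,\ell(t)/\sqrt w\}$, where $\ell(t)$ is the distance from $t$ to the jumps of $\theta$. Then $\theta_w$ is Lipschitz and $w\dot\theta_w\to0$ uniformly as $w\to0$. Define
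\[
\tilde y=Y+w\theta_w\cos(Y/w),\qquad
\tilde x=x+(\tilde y-y)h+\varepsilon b\int_0^t\big[\tilde y\sin(\tilde y/w)-y\,m(\theta)\big]\,ds.
\]
Since $h^\top b=0$, we have $h^\top\tilde x=\tilde y$. Thus $\tilde x$ solves \eqref{eq:ripple} with the input
\[
\tilde u=u-A(\tilde x-x)+\big(\delta-\theta_w\dot Y\sin(Y/w)+w\dot\theta_w\cos(Y/w)\big)h.
\]
Apply the Riemann--Lebesgue lemma on the intervals where $\dot Y$ is continuous and nonzero. It shows that $\sin(\tilde y/w)=\sin(Y/w+\theta_w\cos(Y/w))$ converges weakly to $m(\theta)$ as $w\to0$. Therefore
\[
\limsup_{w\to0}\|\tilde x-x\|_T=O(\delta),\qquad\limsup_{w\to0}\|\tilde u\|_T\le\|u\|_T+\|\theta\dot y\|_T+O(\delta).
\]
Apply \eqref{eq:upper} to $\tilde x$, let $w\to0$, and then let $\delta\to0$.
\end{proof}

The control $\theta$ is thus almost free where $\dot y$ is small. Let $\T$ be the closure of $\{e^{tA}:t\in\R\}$, a torus with Haar probability measure $dg$. For $x,p\in\R^n$, define the following functions on $\T$:
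\[
y(g)=h^\top gx,\qquad\psi(g)=h^\top Agx,\qquad\varphi(g)=p^\top g^{-1}b.
\]
Set
\[
I(x,p)=\sup_{\eta>0}\int_\T\frac{|\varphi y|}{|\psi|+\eta}\,dg.
\]
The function $1/|\psi|$ is not integrable near a zero at which $d\psi\neq0$. Hence
\begin{equation}\label{eq:vanish}
I(x,p)<\infty\quad\Rightarrow\quad\varphi y=0\ \text{ wherever }\psi=0\text{ and }d\psi\ne0.
\end{equation}

\begin{lem}\label{lem:U}
There is a Lipschitz function $U$ with $\|x\|\le U(x)\le C\|x\|$ such that $I(x,\nabla U(x))<\infty$ for almost every $x$. If $G_{jj}\equiv0$, then $I(x,p)<\infty$ for all $x$ and $p$.
\end{lem}

\begin{proof}
Take a vector $a$ with $\|a\|\le1$, a smooth $\chi:\T\to[-1,1]$ and $\eta>0$. For small $\gamma>0$, use in Lemma~\ref{lem:emul}
\[
u=\gamma e^{tA}a,\qquad\theta=\frac{\gamma\,\chi(e^{tA})}{|h^\top Ax|+\eta}.
\]
Since $\dot y=h^\top Ax+h^\top u$, we have $|\theta\dot y|\le\gamma+\gamma^2/\eta$.

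The equation for $\xi=e^{-tA}x$ has the form $\dot\xi=\gamma Z(e^{tA},\xi)+O(\gamma^2\|\xi\|)$, where $Z$ is locally Lipschitz with linear growth. By the averaging theorem \cite[Chapter~4]{SVM}, as $\gamma\to0$ its solutions converge, on bounded intervals of the slow time $\tau=\gamma t$, to those of $\xi'=\int_\T Z(g,\xi)\,dg$. This limit equation is
\begin{equation}\label{eq:avg}
\xi'=a+X_{\chi,\eta}(\xi),\qquad X_{\chi,\eta}(\xi)=\frac\varepsilon2\int_\T\frac{\chi(g)\,h^\top g\xi}{|h^\top Ag\xi|+\eta}\,g^{-1}b\,dg.
\end{equation}
The same holds if $(a,\chi,\eta)$ is piecewise constant in $\tau$. By Lemma~\ref{lem:emul}, all the resulting trajectories of \eqref{eq:avg} satisfy
\begin{equation}\label{eq:avgbound}
\|\xi(\tau)\|\le C\|\xi(0)\|+2C\tau.
\end{equation}

Let $U(x)$ be the supremum of $\|\xi(\tau)\|-2C\tau$ over all such trajectories from $x$ and all $\tau\ge0$. Then $\|x\|\le U(x)\le C\|x\|$, and concatenation gives $U(\xi(\tau))\le U(\xi(0))+2C\tau$. Taking $\chi=0$ shows that $U$ is $2C$-Lipschitz. Taking $a=0$ gives $\nabla U(x)^\top X_{\chi,\eta}(x)\le2C$ wherever $U$ is differentiable. The supremum over $\chi$ and $\eta$ yields $I(x,\nabla U(x))\le4C/\varepsilon$.

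If $G_{jj}\equiv0$, then $h^\top gb=h^\top Agb=0$ on $\T$, so $X_{\chi,\eta}$ is constant along its own trajectories. Now \eqref{eq:avgbound} gives $\|X_{\chi,\eta}(x)\|\le2C$, and thus $I(x,p)\le4C\|p\|/\varepsilon$.
\end{proof}

\subsection*{C. One nonlinearity}

Take a small ball in the interior of $\K$ on which the number of distinct eigenvalues is maximal. All frequencies are regular there. Call a gain $K$ in this ball \emph{generic} if every integer combination of frequencies, and every derivative $\partial_j\omega$, that vanishes at $K$ vanishes on the whole ball. Almost every gain in the ball is generic, and we fix one.

Let $\Gamma\subset\R$ be the group generated by $\Omega$. By genericity, each $\partial_j$ is a well-defined additive map $\Gamma\to\R$. Put
\[
S_j=\{\omega\in\Omega:h_j^\top A\Pi_\omega\ne0\}.
\]
This set is symmetric and does not contain $0$. By \eqref{eq:pert}, it contains every $\omega\in\Omega$ with $\partial_j\omega\ne0$.

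\begin{lem}\label{lem:one}
For each $j$ we have $G_{jj}\not\equiv0$, and $\Pi_\omega b_j=0$ for all $\omega\in\Omega\setminus S_j$. For $\omega\in S_j$, the eigenvalues $i\omega$ are simple, and the numbers $\omega\,\partial_j\omega$ are nonzero and have the same sign.
\end{lem}

\begin{proof}
We drop the index $j$.

\emph{Step 1: $G\not\equiv0$.} Otherwise $I(h,b)<\infty$ by Lemma~\ref{lem:U}. For $x=h$ and $p=b$, at the identity of $\T$ we have $\psi=0$ and $\varphi y=\|b\|^2>0$. If $Ah=0$, then $\psi\equiv0$ and $I(h,b)=\infty$. If $Ah\ne0$, the derivative of $\psi$ along $e^{tA}$ at the identity is $-\|Ah\|^2\neq0$, contrary to \eqref{eq:vanish}. Hence $G\not\equiv0$. By \eqref{eq:pert}, $D:=\max_{\omega\in\Omega}\partial\omega>0$.

\emph{Step 2: a divisibility property.} Choose a basis of $\Gamma\cong\Z^r$. By Kronecker's theorem, $\T$ is identified with the unit torus in $(\Cc^*)^r$, and $e^{i\omega t}$ becomes a Laurent monomial $e_\omega$. The functions $y,\psi,\varphi$ are then Laurent polynomials with supports in $\Omega$:
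\[
\psi=\sum_{\omega\in S}\zeta_\omega(x)e_\omega,\quad\zeta_\omega(x)=i\omega h^\top\Pi_\omega x,\qquad\varphi=\sum_{\omega\in\Omega}(p^\top\Pi_\omega b)\,e_{-\omega}.
\]
For real $x$ we have $\zeta_{-\omega}=\bar\zeta_\omega$, and the values $\zeta_\omega(x)$ with $0<\omega\in S$ can be prescribed arbitrarily in $\Cc$. In particular $\supp\psi=S$ for almost every $x$. For such $x$ we claim that
\begin{equation}\label{eq:div}
\supp(\psi q)\subset\Omega\quad\Rightarrow\quad q\text{ is constant}
\end{equation}
for every Laurent polynomial $q$.

Let $q\ne0$. The maximum of an additive function over the support of a product is the sum of its maxima over the supports of the factors, and likewise for minima. The function $\partial$ has extreme values $\pm D$ both on $S$ and on $\Omega$. Hence $\partial=0$ on $\supp q$. Let $\psi^+$ be the part of $\psi$ on which $\partial=D$. The corresponding part of $\psi q$ is $\psi^+q$, so
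\[
\supp(\psi^+q)\subset\{\omega\in\Omega:\partial\omega=D\}=\supp\psi^+.
\]
Comparing the largest and the smallest frequencies gives $\supp q=\{0\}$.

\emph{Step 3: for almost every $x$, with $p=\nabla U(x)$, we have $\varphi=\lambda(x)\psi$ for a real $\lambda(x)$.} By \eqref{eq:div}, it suffices to show that $\psi$ divides $\varphi$.

Suppose first that $S$ generates a group of rank at least two. We use Bertini's theorem \cite[Th\'eor\`eme~6.3]{Jouanolou} in the following form. \emph{Let the differences of a finite set $S\subset\Z^r$ span a space of dimension at least two. Then, for coefficients outside a proper algebraic subset of $\Cc^S$, a Laurent polynomial with support $S$ has an irreducible zero set in $(\Cc^*)^r$, on which its differential does not vanish.} The conjugate-symmetric coefficient vectors are a real form of $\Cc^S$. The conclusion therefore holds for $\psi$, for almost every $x$, and $\psi$ is then prime.

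On $\T$, the function $\psi$ is real and has mean zero. Its zeros in $\T$ thus form a nonempty real-analytic hypersurface. This is a totally real submanifold of maximal dimension in the complex zero set, and hence is Zariski dense in it. By Lemma~\ref{lem:U} and \eqref{eq:vanish}, $\psi$ divides $\varphi y$. If $\psi$ divided $y$, then \eqref{eq:div} would make the real, bounded, nonconstant function $y(e^{tA})$ proportional to its derivative, which is impossible. So $\psi$ divides $\varphi$.

Suppose now that $S$ generates a group of rank one. Genericity and Lemma~\ref{lem:freq}(i) give $S=\{\pm\omega\}$. The complex zero set of $\psi$ is $\{e_\omega^2=-\bar\zeta_\omega/\zeta_\omega\}$. It is a finite union of translates of a subtorus by points of $\T$, and $d\psi\ne0$ on it. Its points in $\T$ are again Zariski dense. At these points $y=h^\top\Pi_0x\pm2|h^\top\Pi_\omega x|$, with $\Pi_0=0$ if $0\notin\Omega$. This is nonzero for almost every $x$. By \eqref{eq:vanish}, $\psi$ divides $\varphi$.

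\emph{Step 4: conclusion.} Comparing coefficients gives, for almost every $x$,
\begin{equation}\label{eq:modal}
\nabla U(x)^\top\Pi_\omega b=\lambda(x)\,\overline{\zeta_\omega(x)},\qquad\omega\in\Omega.
\end{equation}
If $\omega\notin S$, the right side is zero. Then $U$ is constant along the real and imaginary parts of $\Pi_\omega b$. Since $U(x)\ge\|x\|$, we get $\Pi_\omega b=0$.

Let $\omega\in S$ and $\zeta=\zeta_\omega$. This is a real-linear map onto $\Cc$, so $1/|\zeta|$ is locally integrable. By \eqref{eq:modal}, $\lambda e^{-U}$ is integrable on $\R^n$. The derivative of $\bar\zeta=\zeta_{-\omega}$ along the complex vector $\Pi_\omega b$ is zero. That of $\zeta$ is $-n_\omega\omega\,\partial\omega$, by \eqref{eq:pert}. Multiply \eqref{eq:modal} by $e^{-U}\zeta/(|\zeta|^2+\eta^2)$ and integrate by parts:
\[
\int\lambda e^{-U}\frac{|\zeta|^2}{|\zeta|^2+\eta^2}\,dx=-n_\omega\,\omega\,\partial\omega\int e^{-U}\frac{\eta^2}{(|\zeta|^2+\eta^2)^2}\,dx.
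\]
Let $\eta\to0$. The left side tends to $\int\lambda e^{-U}dx$, which does not depend on $\omega$. The integral on the right tends to a positive multiple of the integral of $e^{-U}$ over $\ker\zeta$, which is finite and positive. Hence all numbers $\omega\,\partial\omega$, $\omega\in S$, have the same sign. One of them is nonzero by Step~1, so all are.

Finally, an eigenspace of dimension at least two contains a nonzero vector annihilated by $h^\top$. Its eigenvalue then stays fixed on the $j$th line, so $\partial\omega=0$. Thus $i\omega$ is simple for $\omega\in S$.
\end{proof}

\subsection*{D. Resonance}

\begin{lem}\label{lem:res}
Assume \eqref{eq:neutral}, and let $K$ be an interior gain. Let $\X$ be an $A_K$-invariant subspace containing $b_j$ and $b_l$, where possibly $j=l$. Suppose that the eigenvalues on $\X$ are simple and nonzero, with rationally independent positive frequencies. Let $\omega\ne\omega'$ be two of these frequencies, both with nonzero derivatives in $k_j$ and $k_l$, such that
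\begin{equation}\label{eq:bad}
\rho_{j\omega}\rho_{j\omega'}<0\qquad\text{or}\qquad\rho_{j\omega}\rho_{l\omega'}\ne\rho_{j\omega'}\rho_{l\omega}.
\end{equation}
Then there is a real-analytic $f$, with $f(0)=0$ and slopes inside the sector, for which the unforced system has a nonzero solution tending to $0$ as $t\to+\infty$, and one tending to $0$ as $t\to-\infty$.
\end{lem}

\begin{proof}
We work in $\X$, which remains invariant when $f_j$ and $f_l$ are changed.

\emph{Step 1: choice of a resonant gain.} By Lemma~\ref{lem:freq}(i), $r=\omega/\omega'$ is a coordinate on some interval of the $j$th line, so close to $K$ that \eqref{eq:bad} persists. Each other positive frequency $\omega_a$ defines an analytic function $\theta_a(r)=\omega_a/\omega'$. Shrink to a compact interval of values of $r$ that contains no integer and on which each $\theta_a$ is affine or has $\theta_a''\ne0$.

Let $p$ be a large prime, and consider $2n+1$ consecutive even integers $q$ with $q/p$ in this interval. If $\theta_a$ is affine, then $p\theta_a(q/p)$ is an integer for at most one of them. Otherwise $\theta_a$ would have rational coefficients, and by analyticity there would be a rational relation at $K$. If $\theta_a''\ne0$, then $p\theta_a(q/p)$ is an integer for at most two of them. Otherwise a second divided difference would be a nonzero rational number with bounded denominator and of size $O(1/p)$.

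Some $q$ therefore avoids all these cases. At the corresponding gain, which we again denote by $K$, there is $\omega_0>0$ with
\[
\omega=q\omega_0,\qquad\omega'=p\omega_0,\qquad\omega_a\notin\Z\omega_0\ \ \forall a.
\]
Here $p$ and $q$ are coprime, and $d=p+q-1$ is even.

\emph{Step 2: the averaged field.} For $s\in\{j,l\}$, put $f_s(\nu)=k_s\nu+c_s\nu^d/(1+\nu^d)$, and keep the other components linear. The slopes lie inside the sector if the real numbers $c_s$ are small. The system is $\dot x=Ax+Q(x)+O(\|x\|^{2d})$, with $Q(x)=\sum_sc_s(h_s^\top x)^db_s$. Let $\widehat Q(x)$ be the time average of $e^{-tA}Q(e^{tA}x)$.

Let $x$ lie in the sum of the modes $\pm\omega,\pm\omega'$, with coordinates $w_1=z_\omega$ and $w_2=\bar z_{\omega'}$. Then $Q(e^{tA}x)$ has period $2\pi/\omega_0$, so $\widehat Q(x)$ lies in the same subspace. A term of $(h_s^\top e^{tA}x)^d$ has frequency $m_1\omega+m_2\omega'$, with $|m_1|+|m_2|\le d$ and $m_1+m_2$ even. This equals $\omega$ only for $(m_1,m_2)=(1-p,q)$, and equals $\omega'$ only for $(p,1-q)$. By \eqref{eq:rho}, the components of $\widehat Q$ are therefore
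\[
\widehat Q_1=a_1\bar w_1^{\,p-1}\bar w_2^{\,q},\qquad\widehat Q_2=a_2\bar w_1^{\,p}\bar w_2^{\,q-1},
\]
where, with $\pi_s=\bar\alpha_{s\omega}^{\,p}\alpha_{s\omega'}^{\,q}\ne0$,
\[
a_1=i\binom dq\sum_sc_s\rho_{s\omega}\pi_s,\qquad a_2=-i\binom dp\sum_sc_s\rho_{s\omega'}\pi_s.
\]

We can choose the $c_s$ so that $a_1a_2\ne0$ and $a_1/a_2$ is not a negative real number. In the first case of \eqref{eq:bad}, take only $c_j\ne0$. In the second case, $a_1/a_2$ is a nondegenerate M\"obius function of $c_l/c_j$. It maps the extended real line onto a full circle of the Riemann sphere, which is not contained in $[-\infty,0]$.

\emph{Step 3: an invariant spiral.} As $\varrho$ runs over $\R$, the argument of $(1+iq\varrho)/(1-ip\varrho)$ runs over $(-\pi,\pi)$. Choose $\varrho$ so that it equals $\arg(a_1/a_2)$. Then choose $|w_2|/|w_1|$ and $\arg(w_1^pw_2^q)$ so that, for some $\lambda>0$,
\[
\widehat Q_1=\lambda(1+iq\varrho)w_1,\qquad\widehat Q_2=\lambda(1-ip\varrho)w_2.
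\]
The corresponding vector $v\ne0$ satisfies $\widehat Q(v)=\lambda(v+\varrho Av/\omega_0)$. Since $d-1$ is odd, multiplying $v$ by a real scalar gives
\begin{equation}\label{eq:ray}
\widehat Q(v)=-\vartheta v+cAv,\qquad\vartheta=\frac1{d-1},\quad c\in\R.
\end{equation}

\emph{Step 4: an exact solution.} Since $A$ is semisimple, one step of the Poincar\'e normal form, a polynomial change of variables tangent to the identity, gives $\dot\xi=A\xi+\widehat Q(\xi)+O(\|\xi\|^{d+1})$ near $0$. The remainder is analytic, and $\widehat Q$ commutes with $e^{tA}$. Substitute
\[
\xi(t)=t^{-\vartheta}e^{(t+c\ln t)A}\big(v+z(\tau)\big),\qquad\tau=\ln t.
\]
By \eqref{eq:ray}, $z'=Lz+O(\|z\|^2)+O(e^{-\vartheta\tau})$ for a constant matrix $L$. The last two terms have Lipschitz constant $O(\|z\|+e^{-\vartheta\tau})$ in $z$.

Choose $\vartheta'\in(0,\vartheta)$ such that $L+\vartheta'I$ has no imaginary eigenvalue, and put $z=e^{-\vartheta'\tau}\tilde z$. Then $\tilde z'=(L+\vartheta'I)\tilde z+\mathcal N(\tau,\tilde z)$. On the unit ball, $\mathcal N$ and its Lipschitz constant tend to zero as $\tau\to\infty$. The Green function of the hyperbolic matrix $L+\vartheta'I$ is integrable. The contraction principle thus gives a bounded solution $\tilde z$ on a half-line $[\tau_0,\infty)$. The corresponding $\xi$ is nonzero and tends to $0$.

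Time reversal replaces $(A,\widehat Q)$ by $(-A,-\widehat Q)$, for which $-v$ satisfies a relation of the form \eqref{eq:ray}. This gives the second solution.
\end{proof}

\subsection*{E. Construction of the energy}

\begin{lem}\label{lem:energy}
Assume \eqref{eq:neutral}. Suppose that, at some interior gain $K$, there are a set $\mathcal M$ of simple positive frequencies and numbers $\lambda_j\in\R$, $\sigma_\omega>0$ such that, for all $j$,
\[
\beta_{j\omega}=i\lambda_j\sigma_\omega\bar\alpha_{j\omega}\quad(\omega\in\mathcal M),\qquad
\Pi_\omega b_j=0,\quad h_j^\top A\Pi_\omega=0\quad(|\omega|\notin\mathcal M).
\]
Then (e) holds.
\end{lem}

\begin{proof}
Let $x^0$ be the component of $x$ in the modes with $|\omega|\notin\mathcal M$. Choose a positive definite quadratic form $q_0$ on these modes that is invariant under $e^{tA}$. Define $\hat P>0$ by
\[
x^\top\hat Px=q_0(x^0)+2\sum_{\omega\in\mathcal M}\frac{\omega}{\sigma_\omega}|z_\omega(x)|^2.
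\]
Then $\hat PA$ is skew-symmetric, and so is $J=A\hat P^{-1}$. Moreover,
\[
b_j^\top\hat Px=2\sum_{\omega\in\mathcal M}\frac\omega{\sigma_\omega}\operatorname{Re}(\bar\beta_{j\omega}z_\omega)
=-2\lambda_j\sum_{\omega\in\mathcal M}\operatorname{Re}(i\omega\alpha_{j\omega}z_\omega)=-\lambda_jh_j^\top Ax.
\]
Hence $B=-\hat P^{-1}A^\top H^\top\Lambda=JH^\top\Lambda$. With $P=\hat P-H^\top\Lambda KH$ we obtain $A_0=JP$. Thus $A_{K'}=JP_{K'}$ for all $K'\in\K$, where $P_{K'}=P+H^\top\Lambda K'H$.

The space $\X=\ran J$ has even dimension, is invariant under every $A_{K'}$, and $J$ is invertible on it. The kernel of the form $P_{K'}$ restricted to $\X$ is therefore $\ker(A_{K'}|_\X)$. By \eqref{eq:neutral}, it has even dimension. Move from $K$ to $K'$ by changing one gain at a time. On each segment, the form changes by a multiple of a fixed form of rank at most one. If positive definiteness on $\X$ were lost, the kernel at the first such point would have dimension exactly one. Hence $P_{K'}$ is positive definite on $\X$ for all $K'\in\K$.

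Finally, add to $P$ a large multiple of the orthogonal projector onto $\ker J$. This preserves $A_0=JP$. It makes $P_{K'}$ positive definite on $\R^n$ at the vertices of $\K$, and hence on all of $\K$.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(e) in Theorem~\ref{thm:main}]
Take the generic gain of Part~C. We first show that any two sets $S_j,S_l$ are equal or disjoint. Suppose that $\omega\in S_j\cap S_l$ and $\omega'\in S_j\setminus S_l$. On the $j$th line, for small $\varsigma\ne0$, the eigenvalue $s=i\omega'(\varsigma)$ has right eigenvector $(sI-A)^{-1}b_j$ and left eigenvector $h_j^\top(sI-A)^{-1}$. By \eqref{eq:pert}, at that gain $\partial_l\omega'$ is a nonzero multiple of $G_{jl}(s)G_{lj}(s)$. By genericity $\partial_l\omega'\equiv0$, so $G_{jl}G_{lj}\equiv0$. But Lemma~\ref{lem:one} and \eqref{eq:rho} show that both factors have a pole at $i\omega$, a contradiction.

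Now fix one of the sets $S=S_j$, and let $\X$ be the real invariant subspace of its modes. By Lemma~\ref{lem:one}, $\X$ contains $b_l$ whenever $S_l=S$. By Lemma~\ref{lem:one}, Lemma~\ref{lem:freq}(ii) and genericity, its positive frequencies are rationally independent.

A nonzero solution tending to $0$ as $t\to-\infty$ would contradict \eqref{eq:upper}. Lemma~\ref{lem:res} therefore excludes \eqref{eq:bad}. So the vectors $(\rho_{l\omega})_{0<\omega\in S}$ with $S_l=S$ are proportional, and each has entries of one sign. That is, $\rho_{l\omega}=\lambda_l\sigma_\omega$ with $\sigma_\omega>0$.

Do this for each of the disjoint sets, and let $\mathcal M$ consist of the positive elements of $\bigcup_jS_j$. For $\omega\in\mathcal M\setminus S_j$ we have $\alpha_{j\omega}=\beta_{j\omega}=0$. Thus all hypotheses of Lemma~\ref{lem:energy} hold, and (e) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
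If \eqref{eq:LMI} is feasible, statement (b) excludes such solutions. Conversely, suppose that there are none. Linear nonlinearities then give \eqref{eq:neutral}. Take $K$ from Assumption~\ref{as:nd}, and let $A=A_K$.

We claim that $b_j\in\ran A$ for all $j$. Otherwise there is a vector $\ell$ with $\ell^\top A=0$ and $\ell^\top b_j=1$. Take $f_j(\nu)=k_j\nu+g(\nu)$, where $g(\nu)=\varepsilon\nu^2/(1+\nu^2)$ with $\varepsilon>0$ small, and keep the other components linear. Consider a solution with $h_j^\top x(0)\ne0$. It is bounded by hypothesis. It is not constant, because $\frac d{dt}\ell^\top x=g(h_j^\top x)$.

The nonnegative function $g(h_j^\top x)$ is thus integrable on $[0,\infty)$, so $\Pi_0x$ converges. By the invariance principle, the limit set of the solution lies in the unobservable subspace of $(h_j^\top,A)$. By Assumption~\ref{as:nd}, this subspace is contained in $\ker A$. Hence $x(t)\to x_\infty\in\ker A\cap\ker h_j^\top$. Then $x-x_\infty$ is a nonzero solution of $\dot x=Ax+b_jg(h_j^\top x)$ that tends to $0$, a contradiction.

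Let $\X=\ran A$, and let $\mathcal M$ be the set of all positive frequencies. By Assumption~\ref{as:nd} and \eqref{eq:pert}, $\partial_j\omega\neq0$ for all $j$ and all $\omega\in\mathcal M$. Lemma~\ref{lem:res} excludes \eqref{eq:bad}, so $\rho_{j\omega}=\lambda_j\sigma_\omega$ with $\sigma_\omega>0$. Lemma~\ref{lem:energy} gives (e), and therefore \eqref{eq:LMI} is feasible.
\end{proof}

\end{document}
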